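\documentclass[notitlepage]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Aggregating Incomplete Rankings under Voluntary Recusal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This study asks how incomplete rankings of $m$ alternatives can be aggregated when individuals may withhold an evaluation that they are able to give. A rule is recusal-proof if withholding never moves a social comparison in the direction that the individual prefers. We show that such rules exist, but that their cost is exponential. Suppose that the common evaluators of a pair must prevail whenever they agree and are more than $\kappa$ times as numerous as those who evaluate only one of the pair. Without recusal-proofness, a transitive rule can guarantee this if and only if $\kappa\geq(m-2)/2$. For anonymous, neutral, transitive and recusal-proof rules, $\kappa\geq2^{\lfloor m/2\rfloor-2}$ is necessary and $\kappa=2^{m-3}$ is sufficient. We also consider selecting one alternative, with a variable electorate whose members have strict preferences that place unevaluated alternatives last. Here no symmetry is needed: every recusal-proof rule that respects some fixed supermajority lets one individual overrule $2^{m-2}-1$ individuals who all name the same single alternative. This bound is tight up to a factor of about two.

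\newpage

\section{Introduction}

This study concerns panels whose members rank only some of the alternatives and declare for themselves which ones they will not rank. A reviewer of grant proposals may report a conflict of interest, and a member of a hiring committee may say that a candidate's field is too distant. A submitted ranking often has to be defended in writing, whereas a recusal is hard to question. Hence, an individual who would never misstate a comparison may still be tempted to stay silent about an alternative.

Building on Ohbo et al. (2005), Okumura (2024) determines which patterns of evaluation allow incomplete rankings to be aggregated in accordance with the properties of Arrow (1963). One of his motivating examples is peer review with self-disclosed conflicts, but he takes the pattern, called the evaluability profile, to be exogenous. A planner who relies on self-disclosure therefore faces a prior question. Is there a rule under which individuals are willing to evaluate everything that they can evaluate, and what must such a rule give up?

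We call a rule \emph{recusal-proof} if an individual who ranks $a$ above $b$ can never improve the social standing of $a$ relative to $b$ by leaving one alternative out. The individual does not misreport any comparison, and we assume nothing about their attitude toward the alternatives that they cannot evaluate.

To measure the cost of this property, we use a graded version of Okumura's Pareto criterion. His criterion places $a$ above $b$ whenever all who evaluate both do so, and he shows that it is compatible with transitivity only for special evaluability profiles. The \emph{$\kappa$-Pareto criterion} makes the same demand only when these common evaluators are more than $\kappa$ times as numerous as the individuals who evaluate exactly one of $a$ and $b$. A larger $\kappa$ is a weaker guarantee.

First, as a benchmark, we show that a transitive rule can satisfy this criterion if and only if $\kappa\geq(m-2)/2$, where $m$ is the number of alternatives. A version of the Borda rule attains the bound, but it is not recusal-proof for $m\geq5$.

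Second, we construct an anonymous, neutral, transitive and recusal-proof rule with $\kappa=2^{m-3}$. Thus, forbidding gains from silence does not lead to dictatorship, unlike forbidding gains from arbitrary misreports (Gibbard, 1973; Satterthwaite, 1975). Under this rule, each recusal roughly halves the weight of a ballot.

Third, we show that an exponential cost is unavoidable. Every anonymous, neutral, transitive and recusal-proof rule needs $\kappa\geq2^{\lfloor m/2\rfloor-2}$. With twenty alternatives, for example, every such rule has a profile in which $256$ individuals rank $a$ above $b$, nobody disagrees, just one other individual evaluates either alternative, and yet $a$ is not placed above $b$. The Borda rule never needs more than ten supporters in this situation. For scoring rules we raise the lower bound to $2^{m-6}$, which matches our construction up to a factor of eight.

Fourth, we turn to the case raised in the concluding remarks of Okumura (2024), in which risk-averse individuals place unknown alternatives below known ones. We ask how many individuals naming only the alternative $z$ are needed, per other participant, to ensure that $z$ comes first. For anonymous, neutral, transitive and recusal-proof rankings, the best possible ratio is exactly $2^{m-1}-1$. For recusal-proof rules that select one alternative, we obtain the lower bound $2^{m-2}-1$ without anonymity, neutrality or any additive structure. This last result assumes a variable electorate and strict preferences, including among the unevaluated alternatives.

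There are three groups of related studies. The first concerns incomplete evaluations. Ando et al. (2003) and Ng and Sun (2003) study peer rating, and our benchmark uses the cyclic profile of Ando et al. (2003) and Okumura (2024). Xu et al. (2018) examine pairwise unanimity in conference reviewing, where the planner fixes the assignment and reviewers may misreport to help their own papers. Fujiwara-Greve et al. (2023) make the evaluability profile an input of the rule, as we do.

The second concerns withheld information. Fishburn and Brams (1984) study the truncation of sincere rankings, Moulin (1988) studies complete abstention, and Kojima and Pathak (2009) use strategies that drop entries from a list in matching markets. The closest study is Kruger and Terzopoulou (2020), who ask which positional scoring rules for incomplete preferences resist the omission, addition or reversal of comparisons. Manipulation by omission is therefore not a new idea. Our contribution is to quantify the cost of preventing it, with lower bounds that also cover rules other than scoring rules.

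The third concerns geometric scores. Kondratev et al. (2019) characterize geometric scoring rules for complete rankings by independence of unanimous winners and losers. One of our rules is geometric on complete rankings. Here, however, incentives dictate both the ratio two and the relative weights of ballots of different lengths.

\section{Model and technical results}

\subsection{Ballots and profiles}

Let $A$ be a set of $m\geq3$ alternatives. The potential individuals are indexed by $\mathbb{N}$, and a finite set $V$ of them participates. The \textbf{ballot} $R_v$ of $v\in V$ is a weak order on a set $A_v\subseteq A$. As in Okumura (2024), we require $|A_v|\geq2$; this is relaxed in Section 4. A \textbf{profile} is a list $\mathbf{R}=(R_v)_{v\in V}$. Thus, the sets $A_v$ are part of what individuals submit. Let
\[
V(a)=\{v\in V\mid a\in A_v\}.
\]

We denote the asymmetric part of a relation $R$ by $P(R)$, and we write a linear order as a list from best to worst. Individual $v$ \textbf{omits} some alternatives by replacing $R_v$ with its restriction to the remaining ones, provided that the result is still a ballot.

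\subsection{Aggregating ranking functions and properties}

An \textbf{aggregating ranking function} (hereafter \textbf{ARF}) $f$ assigns a reflexive and complete binary relation $f(\mathbf{R})$ on $A$ to each profile. We consider five properties.

First, $f$ satisfies \textbf{transitive valuedness} (\textbf{TV}) if $f(\mathbf{R})$ is always transitive.

Second, $f$ satisfies \textbf{anonymity} (\textbf{AN}) if permuting the ballots among the participants never changes the outcome.

Third, $f$ satisfies \textbf{neutrality} (\textbf{NE}) if renaming the alternatives in a profile renames them in the outcome in the same way.

Fourth, for a real number $\kappa\geq0$, $f$ satisfies the \textbf{$\kappa$-Pareto criterion} ($\kappa$-\textbf{PC}) if $aP(f(\mathbf{R}))b$ holds whenever $aP(R_v)b$ for all $v\in V(a)\cap V(b)$ and
\[
|V(a)\cap V(b)|>\kappa\,|V(a)\,\triangle\,V(b)|,
\]
where $\triangle$ is the symmetric difference. For $\kappa=0$, this is the criterion of Okumura (2024) on pairs with a common evaluator. For every $\kappa$, it includes the usual Pareto criterion for complete ballots.

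Fifth, $f$ satisfies \textbf{recusal-proofness} (\textbf{RP}) if, whenever $aP(R_v)b$ and $\mathbf{R}'$ arises from $\mathbf{R}$ when $v$ omits one alternative,
\begin{equation}
af(\mathbf{R}')b\ \Rightarrow\ af(\mathbf{R})b
\qquad\text{and}\qquad
aP(f(\mathbf{R}'))b\ \Rightarrow\ aP(f(\mathbf{R}))b. \label{rp}
\end{equation}
The omitted alternative may be $a$, $b$ or a third one. In the last case, independence of irrelevant alternatives, applied across evaluability profiles, would forbid any change in the social comparison of $a$ and $b$. \textbf{RP} forbids only a change that rewards the omission. Our lower bounds use only single omissions, while the recusal-proof rules that we construct resist any number of them.

\subsection{Scores}

For $a\in A_v$, let $u_v(a)$ and $d_v(a)$ be the numbers of alternatives that $R_v$ places strictly above and strictly below $a$, respectively. A \textbf{scoring rule} is given by a real function $s$. Each ballot awards $s(u_v(a),d_v(a))$ points to each $a\in A_v$ and zero points to the other alternatives, and the alternatives are ordered by their totals. Every scoring rule satisfies \textbf{TV}, \textbf{AN} and \textbf{NE}.

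Let $D_v(a)=2^{d_v(a)}$ and $U_v(a)=2^{u_v(a)}$ for $a\in A_v$, and let both be zero for $a\notin A_v$.

\begin{lemma}
Suppose that $v$ omits any set of alternatives, and denote the new values by $D_v'$ and $U_v'$. Then $D_v(a)\geq D_v'(a)$ for all $a$. Moreover, if $aP(R_v)b$, then
\[
D_v(a)-D_v'(a)\geq D_v(b)-D_v'(b)
\quad\text{and}\quad
U_v(a)-U_v'(a)\leq U_v(b)-U_v'(b).
\]
\end{lemma}

\textbf{Proof.} The number $D_v(a)$ counts the subsets of $A_v$ whose unique best element is $a$. Hence, $D_v(a)-D_v'(a)$ counts those of them that contain an omitted alternative, and it is nonnegative. If $aP(R_v)b$, then $S\mapsto S\cup\{a\}$ is an injection from the subsets so counted for $b$ to those so counted for $a$. This gives the first displayed inequality. Reversing the ballot gives the second. \textbf{Q.E.D.}

\subsection{Mirror images}

Fix two alternatives $a$ and $b$. The \textbf{mirror image} of a ballot is obtained by interchanging the names $a$ and $b$. A ballot that contains neither is its own mirror image. A profile is \textbf{$(a,b)$-symmetric} if every ballot occurs as often as its mirror image.

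\begin{lemma}
Let $f$ satisfy \textbf{AN}, \textbf{NE} and \textbf{RP}. Suppose that $\mathbf{R}$ becomes $(a,b)$-symmetric when some individuals with $aP(R_v)b$ omit alternatives, each of them keeping at least one of $a$ and $b$. Then $af(\mathbf{R})b$.
\end{lemma}

\textbf{Proof.} Let $\mathbf{R}'$ be the symmetric profile. By \textbf{AN} and \textbf{NE}, interchanging $a$ and $b$ leaves $f(\mathbf{R}')$ unchanged. Since this relation is complete, $af(\mathbf{R}')b$.

Pass from $\mathbf{R}$ to $\mathbf{R}'$ by single omissions, in such a way that an individual who omits $a$ or $b$ does so last. Just before each omission, the individual concerned still ranks $a$ above $b$. Applying (\ref{rp}) backward along this sequence yields $af(\mathbf{R})b$. \textbf{Q.E.D.}

\section{Results}

We begin with what can be achieved when incentives are ignored. The \textbf{net Borda rule} is the scoring rule with $s(u,d)=d-u$.

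\begin{theorem}
An ARF satisfying \textbf{TV} and $\kappa$-\textbf{PC} exists if and only if $\kappa\geq(m-2)/2$.
\end{theorem}

\textbf{Proof.} For the if-part, use the net Borda rule. A ballot that ranks $a$ strictly above $b$ gives $a$ a lead of at least $2$ over $b$. A ballot that contains exactly one of them has at most $m-1$ alternatives, so it changes this lead by at most $m-2$. Thus, under the premise of $\kappa$-\textbf{PC} with $\kappa\geq(m-2)/2$, the total lead is positive.

For the only-if-part, write $A=\{a_1,\ldots,a_m\}$ with indices modulo $m$. Let individual $i=1,\ldots,m$ submit $a_{i+1},a_{i+2},\ldots,a_{i-1}$. For each $j$, exactly $m-2$ individuals evaluate both $a_j$ and $a_{j+1}$, and all of them rank $a_j$ higher. Two individuals evaluate exactly one of the pair. If $\kappa<(m-2)/2$, then $\kappa$-\textbf{PC} produces a strict cycle, contrary to \textbf{TV}. \textbf{Q.E.D.}

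\subsubsection*{Example 1}

The net Borda rule violates \textbf{RP} when $m\geq5$. Suppose that one individual submits $a,b,c,d,e$ and another submits $b,c,d,e$. Then $a$ has $4$ points and $b$ has $5$. If the first individual omits $b$, then both have $3$ points. Declining to evaluate $b$ hurts it more than ranking it second.

\bigskip

Next, we introduce the \textbf{doubling rule} $f^{\ast}$, the scoring rule with
\[
s(u,d)=2^{d}-2^{u}.
\]
For linear ballots of lengths two, three and four, the scores are $(1,-1)$, $(3,0,-3)$ and $(7,2,-2,-7)$.

\begin{theorem}
The ARF $f^{\ast}$ satisfies \textbf{TV}, \textbf{AN}, \textbf{NE}, \textbf{RP} and $2^{m-3}$-\textbf{PC}. Moreover, it satisfies (\ref{rp}) for the omission of any number of alternatives.
\end{theorem}

\textbf{Proof.} Individual $v$ awards $D_v(a)-U_v(a)$ points to $a$. By Lemma 1, if $aP(R_v)b$, then no omission by $v$ increases the lead of $a$ over $b$. This proves (\ref{rp}). A ballot that ranks $a$ strictly above $b$ contributes at least $2$ to this lead, and a ballot that contains exactly one of them changes it by at most $2^{m-2}-1$. This proves $2^{m-3}$-\textbf{PC}. \textbf{Q.E.D.}

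\bigskip

The guarantee of $f^{\ast}$ is far weaker than that of the net Borda rule. One might hope to recover a polynomial guarantee by abandoning scores. The following result shows that this is impossible for anonymous and neutral rules.

\begin{theorem}
Let $L\geq1$ and $m\geq2L+2$. If $f$ satisfies \textbf{TV}, \textbf{AN}, \textbf{NE} and \textbf{RP}, then there are a profile $\mathbf{R}$ of $2^{L}$ linear ballots and alternatives $a,b$ such that
\begin{description}
\item[(i)] exactly $2^{L-1}$ individuals evaluate both, and all of them rank $a$ above $b$;
\item[(ii)] exactly one individual evaluates only one of them; and
\item[(iii)] $bf(\mathbf{R})a$.
\end{description}
\end{theorem}

\textbf{Proof.} Take distinct alternatives $x,y,b_1,\ldots,b_L,c_1,\ldots,c_L$ and arrange them on a circle in the order
\[
b_L,\ldots,b_1,\ x,\ c_1,\ldots,c_L,\ y.
\]
Every ballot will be an arc of this circle centered at $x$ or at $y$. For $j=1,\ldots,L$, let
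\begin{align*}
X^{j}&:\ b_j,\ldots,b_1,\ x,\ c_1,\ldots,c_j,\\
Y^{j}&:\ c_j,\ldots,c_L,\ y,\ b_L,\ldots,b_j.
\end{align*}
Let $q_1=1$, let $q_j=2^{j-2}$ for $j\geq2$, and let $p_j=q_{L+1-j}$. The profile $\mathbf{R}$ consists of $p_j$ copies of $X^j$ and $q_j$ copies of $Y^j$ for each $j$. Each of the two families has $2^{L-1}$ ballots. For $1\leq j<L$, we have
\begin{equation}
\sum_{i>j}p_i=p_j
\qquad\text{and}\qquad
\sum_{i\leq j}q_i=q_{j+1}. \label{balance}
\end{equation}

\begin{claim}
For $1\leq j<L$, we have $b_{j+1}f(\mathbf{R})b_j$ and $c_jf(\mathbf{R})c_{j+1}$.
\end{claim}

\textbf{Proof.} Consider either of the pairs $(b_{j+1},b_j)$ and $(c_j,c_{j+1})$. The ballots $X^i$ with $i<j$ and $Y^i$ with $i>j+1$ contain neither member. The ballots $X^j$ and $Y^{j+1}$ contain exactly one. The ballots $X^i$ with $i>j$ and $Y^i$ with $i\leq j$ contain both and rank the first member higher.

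First, take the pair $(b_{j+1},b_j)$. By omissions, turn every $X^i$ with $i>j$ into
\[
b_{j+1},\ b_{j-1},\ldots,b_1,\ x,\ c_1,\ldots,c_j,
\]
and every $Y^i$ with $i\leq j$ into
\[
c_{j+1},\ldots,c_L,\ y,\ b_L,\ldots,b_{j+2},\ b_j,
\]
where empty ranges are skipped. These are the mirror images of $X^j$ and $Y^{j+1}$, respectively. By (\ref{balance}), the new profile is $(b_{j+1},b_j)$-symmetric. Hence, Lemma 2 gives $b_{j+1}f(\mathbf{R})b_j$.

Second, take the pair $(c_j,c_{j+1})$ and start again from $\mathbf{R}$. Turn every $X^i$ with $i>j$ into
\[
b_j,\ldots,b_1,\ x,\ c_1,\ldots,c_{j-1},\ c_{j+1},
\]
and every $Y^i$ with $i\leq j$ into
\[
c_j,\ c_{j+2},\ldots,c_L,\ y,\ b_L,\ldots,b_{j+1}.
\]
These are the mirror images of $X^j$ and $Y^{j+1}$ for the present pair. Hence, (\ref{balance}) and Lemma 2 give $c_jf(\mathbf{R})c_{j+1}$. \textbf{Q.E.D.}

\bigskip

By Claim 1 and \textbf{TV}, $b_Lf(\mathbf{R})b_1$ and $c_1f(\mathbf{R})c_L$. The circle is completed by the four pairs
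\[
(b_1,x),\quad(x,c_1),\quad(c_L,y),\quad(y,b_L).
\]
By \textbf{TV}, $f(\mathbf{R})$ cannot rank the first member strictly higher in all four. Thus, one of these pairs satisfies (iii).

It remains to check (i) and (ii). For $(b_1,x)$ and $(x,c_1)$, the common evaluators are precisely the individuals with ballots $X^1,\ldots,X^L$, and they all rank the first member higher. The only other ballot that meets either pair is the single copy of $Y^1$, which does not contain $x$. For $(c_L,y)$ and $(y,b_L)$, the same holds with the ballots $Y^1,\ldots,Y^L$ and the single copy of $X^L$, which does not contain $y$. \textbf{Q.E.D.}

\subsubsection*{Example 2}

For $L=3$, the profile has eight alternatives and eight individuals.

\begin{center}
\begin{tabular}{|c|c||c|c|}
\hline
copies & ballot & copies & ballot\\ \hline
2 & $X^1:\ b_1,x,c_1$ & 1 & $Y^1:\ c_1,c_2,c_3,y,b_3,b_2,b_1$\\ \hline
1 & $X^2:\ b_2,b_1,x,c_1,c_2$ & 1 & $Y^2:\ c_2,c_3,y,b_3,b_2$\\ \hline
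1 & $X^3:\ b_3,b_2,b_1,x,c_1,c_2,c_3$ & 2 & $Y^3:\ c_3,y,b_3$\\ \hline
\end{tabular}
\end{center}

Suppose that $b_1$ were placed above $b_2$. The holders of $X^2$ and $X^3$ could shorten their ballots to $b_2,x,c_1$, and the holder of $Y^1$ could shorten it to $c_2,c_3,y,b_3,b_1$. Then $b_1$ and $b_2$ would be tied by symmetry. All three individuals prefer $b_2$, so one of the omissions along the way would be profitable.

\bigskip

Taking $L=\lfloor m/2\rfloor-1$ when $m\geq4$, and using Theorem 1 when $m=3$, we have the following result.

\begin{corollary}
An ARF satisfying \textbf{TV}, \textbf{AN}, \textbf{NE}, \textbf{RP} and $\kappa$-\textbf{PC} exists if $\kappa\geq2^{m-3}$, and does not exist if $\kappa<2^{\lfloor m/2\rfloor-2}$.
\end{corollary}

\begin{remark}
The proof of Theorem 3 uses one fixed set of individuals and only ballots with between $3$ and $2L+1$ alternatives. It also remains valid if the other $m-2L-2$ alternatives are appended to every ballot in a fixed order. Therefore, the theorem holds even if no ballot may leave out more than $2L-1$ alternatives.
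\end{remark}

Finally, we show that $f^{\ast}$ is optimal among scoring rules up to a constant factor.

\begin{theorem}
If a scoring rule satisfies \textbf{RP} and $\kappa$-\textbf{PC}, then $\kappa\geq2^{m-6}$.
\end{theorem}

\textbf{Proof.} We use linear ballots only. If a ballot ranks $a$ immediately above $b$, with $u$ alternatives above the pair and $d$ below it, then it gives $a$ the lead
\[
\gamma(u,d)=s(u,d+1)-s(u+1,d).
\]
Applying $\kappa$-\textbf{PC} to this ballot alone shows that $\gamma(u,d)>0$. We rescale $s$ so that the smallest of these finitely many gaps is $1$.

First, $|s(u,d)|\leq\kappa$ whenever $1\leq u+d\leq m-2$. To see this, take $N$ copies of a ballot that ranks $a$ immediately above $b$ with gap $1$. Add $M$ copies of a ballot that awards $s(u,d)$ to $b$ and does not contain $a$; if $s(u,d)<0$, use its mirror image instead. By $\kappa$-\textbf{PC}, $N>\kappa M$ implies $N>|s(u,d)|M$. Since $N$ and $M$ are arbitrary positive integers, the bound follows.

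Second, let $R$ rank $a$ above $b$, and let $R'$ be a ballot obtained from $R$ by omissions that keep at least one of them. Apply Lemma 2 to the profile consisting of $R$ and the mirror image of $R'$. It shows that the lead of $a$ over $b$ under $R$ is at least that under $R'$. Keeping only $a$ and the alternatives below the pair, or only $b$ and the alternatives above the pair, we obtain
\begin{equation}
\gamma(u,d)\geq s(0,d)\ \ (d\geq1),
\qquad
\gamma(u,d)\geq-s(u,0)\ \ (u\geq1). \label{gaps}
\end{equation}

Third, for $2\leq k\leq m$, let
\[
r_k=s(0,k-1)-s(k-1,0)=\sum_{u+d=k-2}\gamma(u,d)\geq k-1.
\]
If $k/2<j<k$, then (\ref{gaps}) gives $\gamma(k-1-j,j-1)+\gamma(j-1,k-1-j)\geq r_j$. No gap is used twice as $j$ varies, and hence
\[
r_k\geq\sum_{k/2<j<k}r_j.
\]
We show by induction that $r_k\geq2^{k-4}+2^{k/2-2}$. For $k\leq5$ this follows from $r_k\geq k-1$, and for $k=6$ from $r_6\geq r_4+r_5\geq7$. For $k\geq7$, the sum includes $j=k-1,k-2,k-3$, so
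\[
r_k\geq\left(2^{k-4}-2^{\lfloor k/2\rfloor-3}\right)
+2^{k/2-2}\left(2^{-1/2}+2^{-1}+2^{-3/2}\right)
\geq2^{k-4}+2^{k/2-2},
\]
because the second bracket exceeds $3/2$. By the first step, $2\kappa\geq r_{m-1}\geq2^{m-5}$. \textbf{Q.E.D.}

\bigskip

Table 1 compares the bounds of this section.

\begin{center}
\begin{tabular}{|l|r|r|r|r|}
\hline
$m$ & 8 & 12 & 16 & 20\\ \hline
Least $\kappa$ without \textbf{RP} (Theorem 1) & 3 & 5 & 7 & 9\\ \hline
Necessary with \textbf{AN}, \textbf{NE}, \textbf{RP} (Theorem 3) & 4 & 16 & 64 & 256\\ \hline
Necessary for scoring rules with \textbf{RP} (Theorem 4) & 4 & 64 & 1024 & 16384\\ \hline
Sufficient with \textbf{AN}, \textbf{NE}, \textbf{RP} (Theorem 2) & 32 & 512 & 8192 & 131072\\ \hline
\end{tabular}

\medskip
\textbf{Table 1:} Values of $\kappa$ for ARFs satisfying \textbf{TV} and $\kappa$-\textbf{PC}
\end{center}

\section{Risk-averse individuals}

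We now assume that every individual prefers the alternatives that they can evaluate to those that they cannot. A ballot with a single alternative $z$ is then meaningful, and we call it a \textbf{vote for} $z$. In this section, a ballot is a linear order on any nonempty subset of $A$. An individual who omits their only alternative leaves the profile, and the empty profile is allowed.

The \textbf{$\kappa$-majority criterion} ($\kappa$-\textbf{MC}) requires the following. If $N$ individuals vote for $z$, the other $M\geq0$ participants submit arbitrary ballots, and $N>\kappa M$, then $z$ comes first. For an ARF, this means that $z$ is strictly above every other alternative.

Let $f^{\ast\ast}$ be the scoring rule with $s(u,d)=2^d$, so that $v$ awards $D_v(a)$ points to $a$. A vote for $z$ gives $z$ a lead of $1$ over each rival, and no ballot gives a rival a lead of more than $2^{m-1}-1$ over $z$. Therefore, $f^{\ast\ast}$ satisfies $(2^{m-1}-1)$-\textbf{MC}.

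\subsection{Ranking the alternatives}

An ARF satisfies \textbf{RP}$^{+}$ if it satisfies \textbf{RP}, and (\ref{rp}) also holds when $a\in A_v$ and $b\notin A_v$. Nothing is required for two unevaluated alternatives. Lemma 2 holds on the present domain with the same proof. Here we can determine the cost exactly.

\begin{theorem}
An ARF satisfying \textbf{TV}, \textbf{AN}, \textbf{NE}, \textbf{RP}$^{+}$ and $\kappa$-\textbf{MC} exists if and only if $\kappa\geq2^{m-1}-1$.
\end{theorem}

\textbf{Proof.} For the if-part, it remains to check that $f^{\ast\ast}$ satisfies \textbf{RP}$^{+}$. By Lemma 1, the points lost through an omission by $v$ are nonnegative and weakly decrease down the ballot. Alternatives outside $A_v$ lose nothing. Thus, (\ref{rp}) holds for all the pairs concerned.

For the only-if-part, write $A=\{a_1,\ldots,a_m\}$. For each $j$, let $\mathbf{R}$ contain $q_j$ copies of the ballot $a_j,a_{j+1},\ldots,a_m$, where $q_1=1$ and $q_j=2^{j-2}$ for $j\geq2$. There are $2^{m-1}$ ballots in all. Fix $j<m$. The $q_1+\cdots+q_j=q_{j+1}$ individuals who evaluate $a_j$ all rank it above $a_{j+1}$. If they shorten their ballots to $a_j,a_{j+2},\ldots,a_m$, then the profile becomes $(a_j,a_{j+1})$-symmetric. By Lemma 2, $a_jf(\mathbf{R})a_{j+1}$. Hence, $a_1f(\mathbf{R})a_m$ by \textbf{TV}.

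All individuals but one evaluate $a_m$ and not $a_1$. Let them shorten their ballots to votes for $a_m$, one omission at a time. By \textbf{RP}$^{+}$, $a_m$ never becomes strictly higher than $a_1$. The final profile has $2^{m-1}-1$ votes for $a_m$ and one other ballot. Therefore, $\kappa\geq2^{m-1}-1$. \textbf{Q.E.D.}

\bigskip

Reversing all ballots and the social ranking gives the counterpart for conflicts of interest, where individuals favor the alternatives that they may not evaluate. There, a ballot containing only $z$ is a vote against $z$, and the criterion places $z$ last.

\subsection{Selecting one alternative}

The lower bounds so far use symmetry, and they let individuals care about comparisons anywhere in the social ranking. We now dispense with both features.

A \textbf{selection rule} $g$ assigns one alternative to each profile. A linear order on $A$ is a \textbf{possible preference} for the ballot $R_v$ if its list begins with $R_v$. The rule $g$ is \textbf{recusal-proof} if, whenever $\mathbf{R}'$ arises from $\mathbf{R}$ when $v$ omits one alternative, no possible preference for $R_v$ ranks $g(\mathbf{R}')$ strictly above $g(\mathbf{R})$. Note that individuals now have strict preferences among their unevaluated alternatives as well.

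A \textbf{contest} is a nonempty profile consisting only of votes for two given alternatives. We say that $g$ \textbf{decides contests by majority} if it selects the alternative with more votes whenever the two numbers differ.

\begin{theorem}
\begin{description}
\item[(i)] Some recusal-proof selection rule decides contests by majority and satisfies $(2^{m-1}-1)$-\textbf{MC}.

\item[(ii)] Let $g$ be any recusal-proof selection rule that satisfies $\kappa$-\textbf{MC} for some $\kappa$. Let $R$ be any linear order on $A$, with first alternative $a$ and last alternative $z$. Then there is a profile, consisting of one ballot $R$ and $2^{m-2}-1$ votes for $z$, at which $g$ selects $a$. In particular, $\kappa\geq2^{m-2}-1$.

\item[(iii)] If such a rule $g$ also decides contests by majority, then $\kappa\geq2^{m-1}-1$.
\end{description}
\end{theorem}

The idea is that a long ballot must be as effective as an exponentially long sequence of single votes. We make this precise in two lemmas.

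\begin{lemma}
Let $g$ be recusal-proof.
\begin{description}
\item[(a)] Deleting a ballot that does not contain the selected alternative does not change the selection.

\item[(b)] Suppose that several individuals with the same ballot $R$ all omit the same alternative. Then no possible preference for $R$ ranks the new selection strictly above the old one.

\item[(c)] If $g$ satisfies $\kappa$-\textbf{MC}, then in every contest it selects an alternative that receives a vote.
\end{description}
\end{lemma}

\textbf{Proof.} If $g(\mathbf{R})\notin A_v$, then some possible preference for $R_v$ places $g(\mathbf{R})$ last. Thus, an omission by $v$ cannot change the selection, and repeating this gives (a). For (b), fix a possible preference and let the individuals make the omission in turn. For (c), if the selected alternative had no vote, then by (a) it would still be selected after deleting all votes but one. This contradicts $\kappa$-\textbf{MC} with $N=1$ and $M=0$. \textbf{Q.E.D.}

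\bigskip

Let $R$ be a ballot with first alternative $a$, and let $R-b$ denote $R$ with $b$ omitted. A \textbf{target} for $R$ is an alternative $c\neq a$ that is either absent from $R$ or last in $R$. We define recursively a sequence of alternatives from $a$ to $c$, called the \textbf{route} of $(R,c)$.

If $R$ contains no alternative other than $a$ and $c$, then the route is $a,c$. Otherwise, let $b$ be the second alternative of $R$, so that $b\neq c$. The route first follows that of $(R-b,b)$, which leads from $a$ to $b$. It continues along that of $(R-a,c)$, which leads from $b$ to $c$. For example, for $R:a,b,c,z$ and the target $z$, the route is
\[
a,\ z,\ c,\ z,\ b,\ z,\ c,\ z.
\]
Consecutive terms of a route are distinct. By induction, if $R$ has $k$ alternatives, then the route has $2^{k-1}$ steps when the target is absent and $2^{k-1}-1$ steps when the target is last.

Fix a nonempty finite set $G$ of individuals. A \textbf{bloc for} $b$ is a finite, possibly empty, set of individuals outside $G$ who all vote for $b$. For disjoint blocs $S$ for $b$ and $T$ for $c\neq b$, we write $S\rightarrow T$ if $g$ selects $b$ in the contest in which $S\cup G$ votes for $b$ and $T$ votes for $c$.

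\begin{lemma}
Let $g$ be recusal-proof, and let $e_0,\ldots,e_{\ell}$ be the route of $(R,c)$. Suppose that $S_0,\ldots,S_{\ell}$ are pairwise disjoint blocs for $e_0,\ldots,e_{\ell}$, respectively, and that
\[
S_0\rightarrow S_1\rightarrow\cdots\rightarrow S_{\ell}.
\]
Then $g$ selects $e_0$ at the profile consisting of the blocs $S_0$ and $S_{\ell}$ and of $G$, whose members all submit $R$.
\end{lemma}

\textbf{Proof.} We use induction on the length of $R$. Write $a=e_0$. If $R$ contains only $a$, then the conclusion is just $S_0\rightarrow S_1$. If $R$ is $a,c$, then the members of $G$ obtain $a$ by omitting $c$. Since $a$ is their favorite, Lemma 3(b) implies that $a$ is also selected without the omission.

Otherwise, let $b$ be the second alternative of $R$, and let $S_i$ be the bloc for $b$ at which the two parts of the route meet. Consider the profile consisting of $S_0$, $S_i$, $S_{\ell}$ and $G$, where $G$ submits $R$. Let $w$ be the selected alternative.

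First, suppose that $w=b$. By Lemma 3(a), $b$ is still selected after $S_{\ell}$ is deleted. If the members of $G$ then omit $b$, the induction hypothesis for $(R-b,b)$ shows that $a$ is selected. They prefer $a$ to $b$, contrary to Lemma 3(b).

Second, suppose that $w\notin\{a,b\}$. By Lemma 3(a), $w$ is still selected after $S_0$ is deleted. If the members of $G$ then omit $a$, the induction hypothesis for $(R-a,c)$ shows that $b$ is selected. They prefer $b$ to everything except $a$, which again contradicts Lemma 3(b).

Hence, $w=a$. Deleting $S_i$ and applying Lemma 3(a) completes the proof. \textbf{Q.E.D.}

\bigskip

\textbf{Proof of Theorem 6.} For (i), select an alternative with the highest score under $f^{\ast\ast}$, breaking ties by a fixed order. This rule decides contests by majority and satisfies $(2^{m-1}-1)$-\textbf{MC}. Suppose that $w$ is selected and that a possible preference for $R_v$ ranks $w'$ above $w$. By Lemma 1, any omission by $v$ costs $w'$ at least as many points as it costs $w$. Thus, $w'$ cannot overtake $w$, and the rule is recusal-proof.

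For (ii), let $H=2^{m-2}$. In the recursion defining the route of $(R,z)$, the alternative $z$ stays last in the ballot until it is omitted from a ballot of length two. Hence, the recursion can end in only three ways: with the ballot $z$, with a ballot $b,z$ and target $z$, or with a ballot $b$ and target $z$. Every step of the route therefore involves $z$. Since there are $2H-1$ steps, the route has the form
\[
b_1,\ z,\ b_2,\ z,\ \ldots,\ b_H,\ z,
\]
where $b_1=a$ and $b_h\neq z$ for all $h$. The alternatives $b_h$ need not be distinct.

\begin{claim}
There are an individual $v$ and pairwise disjoint blocs $B_h$ for $b_h$ and $Z_h$ for $z$, where $h=1,\ldots,H$, such that $B_1=\emptyset$, $|Z_h|=h-1$ and, for $G=\{v\}$,
\[
B_1\rightarrow Z_1\rightarrow B_2\rightarrow Z_2\rightarrow\cdots\rightarrow B_H\rightarrow Z_H.
\]
\end{claim}

\textbf{Proof.} We use the theorem of Ramsey (1930): if the $k$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $k$-element subsets of the same color.

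Let $K=\lfloor\kappa H\rfloor+1+H$. For $k\leq K$, color each set of individuals $\{v_1<\cdots<v_k\}$ by the function $A^k\rightarrow A$ that records the selection when only these individuals participate and each casts a vote for one alternative. Applying Ramsey's theorem for $k=1,\ldots,K$ in turn, we obtain an infinite set $W\subseteq\mathbb{N}$ with the following property. The outcome of a contest among at most $K$ members of $W$ is unchanged if its participants are replaced by other members of $W$ in an order-preserving way.

For $h=1,\ldots,H$, let $\beta_h$ be the least positive integer such that $b_h$ is selected in some contest within $W$ with $\beta_h$ votes for $b_h$ and $h-1$ votes for $z$. By $\kappa$-\textbf{MC}, $\beta_1=1$ and $\beta_h\leq\lfloor\kappa H\rfloor+1$. Fix such a contest for each $h$, and mark one of its voters for $b_h$. Each of these contests has at most $K$ participants.

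Choose $v\in W$ with at least $HK$ smaller elements in $W$. We can move the $H$ contests within $W$, preserving the order in each, so that every marked voter becomes $v$ and no other individual takes part in two contests. After this move, let $B_h\cup\{v\}$, with $v\notin B_h$, be the voters for $b_h$ in contest $h$, and let $Z_h$ be the voters for $z$. Then $B_1=\emptyset$ and $B_h\rightarrow Z_h$ for all $h$.

Finally, let $h<H$, and consider the contest in which $Z_h\cup\{v\}$ votes for $z$ and $B_{h+1}$ votes for $b_{h+1}$. It has $h$ votes for $z$ and $\beta_{h+1}-1$ votes for $b_{h+1}$. If the latter number is positive, then $b_{h+1}$ is not selected, by the minimality of $\beta_{h+1}$. Whether or not it is positive, Lemma 3(c) shows that $z$ is selected. Thus, $Z_h\rightarrow B_{h+1}$. \textbf{Q.E.D.}

\bigskip

By Claim 2 and Lemma 4, $g$ selects $a$ when $v$ submits $R$, the $H-1$ members of $Z_H$ vote for $z$, and nobody else participates. This proves (ii).

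For (iii), let $\ell=2^{m-1}-1$ and let $G$ have $n\geq2$ members. Along the route of $(R,z)$, take pairwise disjoint blocs with $|S_i|=i(n-1)$ for $i=0,\ldots,\ell$. Since $|S_i|+n>|S_{i+1}|$ and contests are decided by majority, $S_i\rightarrow S_{i+1}$ for all $i<\ell$. By Lemma 4, $n$ ballots $R$ defeat $\ell(n-1)$ votes for $z$. Hence, $\kappa n\geq\ell(n-1)$ for every $n\geq2$, and so $\kappa\geq\ell$. \textbf{Q.E.D.}

\section{Concluding Remarks}

Whether the evaluability profile is exogenous makes a large difference to what a planner can guarantee. If it is exogenous, a Pareto guarantee that is linear in the number of alternatives is available. If individuals choose what to evaluate, an anonymous, neutral and transitive rule can remove every incentive for false recusal only by accepting an exponential one. A planner who finds this too costly has a reason to verify recusals or to limit their number. The doubling rules show what is attainable, but they offer no protection against individuals who misreport comparisons or claim to know more alternatives than they do.

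Two questions remain open. First, Corollary 1 leaves a gap between the exponents $m/2$ and $m$, which Theorem 4 closes only for scoring rules. Second, Theorem 6 uses strict preferences among unevaluated alternatives, through Lemma 3(a). Theorems 3 and 5 do not need them, but we do not know whether an exponential bound holds for selection rules when individuals are indifferent among those alternatives.

\section*{References}

\begin{description}
\item Ando, K., Ohara, A., Yamamoto, Y. 2003. Impossibility theorems on mutual evaluation (in Japanese). Journal of the Operations Research Society of Japan 46, 523--532.

\item Arrow, K.J. 1963. Social Choice and Individual Values, 2nd Edition. Wiley, New York.

\item Fishburn, P.C., Brams, S.J. 1984. Manipulability of voting by sincere truncation of preferences. Public Choice 44, 397--410.

\item Fujiwara-Greve, T., Kawada, Y., Nakamura, Y., Okamoto, N. 2023. Accountable voting. SSRN 4406802.

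\item Gibbard, A. 1973. Manipulation of voting schemes: A general result. Econometrica 41, 587--601.

\item Kojima, F., Pathak, P.A. 2009. Incentives and stability in large two-sided matching markets. American Economic Review 99, 608--627.

\item Kondratev, A.Y., Ianovski, E., Nesterov, A.S. 2019. How should we score athletes and candidates: Geometric scoring rules. arXiv:1907.05082.

\item Kruger, J., Terzopoulou, Z. 2020. Strategic manipulation with incomplete preferences: Possibilities and impossibilities for positional scoring rules. Proceedings of the 19th International Conference on Autonomous Agents and Multiagent Systems.

\item Moulin, H. 1988. Condorcet's principle implies the no show paradox. Journal of Economic Theory 45, 53--64.

\item Ng, Y.K., Sun, G.Z. 2003. Exclusion of self evaluations in peer ratings: An impossibility and some proposals. Social Choice and Welfare 20, 443--456.

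\item Ohbo, K., Tsurutani, M., Umezawa, M., Yamamoto, Y. 2005. Social welfare function for restricted individual preference domain. Pacific Journal of Optimization 1, 315--325.

\item Okumura, Y. 2024. Aggregating incomplete rankings. arXiv:2402.16309.

\item Ramsey, F.P. 1930. On a problem of formal logic. Proceedings of the London Mathematical Society (2) 30, 264--286.

\item Satterthwaite, M.A. 1975. Strategy-proofness and Arrow's conditions: Existence and correspondence theorems for voting procedures and social welfare functions. Journal of Economic Theory 10, 187--217.

\item Xu, Y., Zhao, H., Shi, X., Zhang, J., Shah, N.B. 2018. On strategyproof conference peer review. arXiv:1806.06266.
\end{description}

\end{document}
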